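# A Short Proof that Graph Based Distance Learning Preserves Small Distances under One Hard Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A pairwise constraint can be spread through a dataset by changing the distances as little as possible while keeping the triangle inequality. Biswas and Jacobs express this as a Quadratic Program (QP) and speed it up by discarding most triangles. Their theorem says that, when a single constraint is added to distances that obey the triangle inequality, the fast QP and the full QP produce the same small distances. We give a short, self-contained proof. We describe each point by the sum and the difference of its distances to the constrained pair, and both programs are then solved by clipping these two numbers. One argument covers must-link and can't-link constraints. The statement needs two conventions: the slack variable of the fast QP is zero, and both programs break ties on the constrained pair in the same way. We determine exactly when the slack is zero, and show that the conclusion fails whenever it is not.

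## 1 Introduction

In constrained clustering [9], a user marks some pairs of objects as belonging together (must-link) and others as belonging apart (can't-link). Few pairs can be marked, so each mark should also inform the distances around it. For instance, if two photographs are known to show one person, a near duplicate of the first should move closer to the second.

Biswas and Jacobs [1] obtain this effect from the triangle inequality. Their brute-force QP finds the nearest distances, in the least squares sense, that satisfy the pairwise constraints and all triangle inequalities. Their graph based QP keeps a triangle only if one side is constrained and another is an edge of a neighbor graph. Theorem 1 of [1] supports this reduction in the case of one constraint added to a metric: the two programs can disagree only on distances that start large and stay large.

Our contribution is a proof of this theorem by a single change of variables. In the new variables each square in the objective can be minimized on its own, by moving one number into an interval. The triangles not involved in this minimization reduce to one pair of inequalities, which the move preserves. Both programs therefore have explicit solutions, and the theorem follows by comparing them. The proof needs no auxiliary lemmas, induction or duality, and no case analysis over the type of constraint or the position of the points.

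We also clarify the scope of the theorem. The graph based QP has a slack variable, the brute-force QP does not, and the statement in [1] does not mention this difference. Read with an arbitrary slack penalty, the statement is false. We show that its conclusion holds exactly when the optimal slack is zero, so this hypothesis excludes no instance in which the conclusion is true.

## 2 Related Work

Klein, Kamvar and Manning [7] propagate must-link constraints by shortening the linked pairs and recomputing shortest paths. Dhillon, Sra and Tropp [3] and Brickell et al. [2] study metric nearness, on which the programs of [1] are based. Their triangle fixing algorithms repeatedly project onto individual triangle inequalities. Our clipping step is a projection of this kind with one side held fixed, and we show that here a single pass suffices. Sonthalia and Gilbert [8] develop projection methods for large metric constrained problems. Gilbert and Jain [5] minimize the number of altered distances, and Fan [4] approximates that number using $\ell_1$ metric nearness.

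The closest work is [1], to which Theorem 1 below is due. Its proof, with supporting lemmas, was placed in supplementary material that we were unable to consult. We therefore make no line by line comparison, and individual observations below may also occur there. We know of no other proof.

Two ingredients of our argument are classical. The conditions $|f(x)-f(y)|\le d(x,y)\le f(x)+f(y)$ describe the distances from an added point to a metric space, as in the work of Katětov [6]. Passing to sums and differences is the usual identification of the $\ell_\infty$ plane with the $\ell_1$ plane. No outside result is needed to check the proof.

## 3 Our Approach

Sections 3.1 and 3.2 recall the two programs of [1] in the setting of the theorem. Section 3.3 states and proves it.

### 3.1 Problem Formulation

Let $X$ be a set of $N\ge2$ points. A *table* is a symmetric, non-negative function on $X\times X$ that vanishes on the diagonal. A triangle is *valid* in a table if its three triangle inequalities hold. As in [1, Section 3.3], every triangle is assumed valid in the initial table $d_I$.

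One pair $\{a,b\}$ is constrained, and we put $Y=X\setminus\{a,b\}$. We write the constraint on a table $e$ as $L\le e(a,b)\le U$, where $0\le L\le U$. A must-link has $L=0$, and a can't-link has $U=\infty$. The brute-force QP is the following problem over tables, with the sum taken over unordered pairs:

$$
\begin{aligned}
\underset{e}{\text{minimize}}\quad & J(e)=\sum_{\{x,y\}\ne\{a,b\}}\big(e(x,y)-d_I(x,y)\big)^2\\
\text{subject to}\quad & (i)\ \ L\le e(a,b)\le U,\\
& (ii)\ \ \text{every triangle is valid in } e.
\end{aligned}
\tag{1}
$$

Its solution is denoted by $d_F$.

The entry $e(a,b)$ does not occur in $J$, so optimality need not determine it. For $N=2$, every value in $[L,U]$ is optimal. In all programs we choose, among the optimal solutions, one with $e(a,b)$ closest to $d_I(a,b)$. The proof will show that this tie rule affects no other entry.

### 3.2 Graph Based QP

Fix a threshold $t_h$. A distance is *small* if it is at most $t_h$, and *large* otherwise. In the analysis of [1], the neighbor graph joins the pairs whose initial distance is small. With one constraint, the retained triangles are thus the triangles $abx$ with $x$ in

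$$
S=\{x\in Y:\ \min(d_I(a,x),d_I(b,x))\le t_h\}.
$$

For a penalty $\lambda>0$, the graph based QP is

$$
\begin{aligned}
\underset{e,\ \xi\ge0}{\text{minimize}}\quad & J(e)+\lambda\xi\\
\text{subject to}\quad & (i)\ \ L-\xi\le e(a,b)\le U+\xi,\\
& (ii)\ \ abx \text{ is valid in } e \text{ for every } x\in S.
\end{aligned}
\tag{2}
$$

Its optimal table is denoted by $d'_F$.

In [1], pairs outside an augmented graph are not variables and keep their initial values. Treating them as variables changes nothing, since they lie in no retained triangle. A constraint that $d_I$ already satisfies is dropped in [1]. This also changes nothing, since the solution is then $d_I$ either way.

### 3.3 Theoretical Analysis

**Theorem 1** (Biswas and Jacobs [1]). *Let $d_I$ obey the triangle inequality, and let one must-link or can't-link constraint be given. Fix any threshold $t_h$, and use the tie rule of Section 3.1. Suppose the slack in (2) is zero, either because it is fixed at zero or because it vanishes at the optimum. Then for every pair $\{x,y\}\subseteq X$:*

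I. *if $d_I(x,y)>t_h$ and $d_F(x,y)>t_h$, then $d'_F(x,y)>t_h$;*

II. *if $d_I(x,y)>t_h$ and $d_F(x,y)\le t_h$, then $d'_F(x,y)=d_F(x,y)$;*

III. *if $d_I(x,y)\le t_h$ and $d_F(x,y)>t_h$, then $d'_F(x,y)=d_F(x,y)$;*

IV. *if $d_I(x,y)\le t_h$ and $d_F(x,y)\le t_h$, then $d'_F(x,y)=d_F(x,y)$.*

**Proof.** For a table $e$ and a point $x\in Y$, put

$$
s_e(x)=e(a,x)+e(b,x),\qquad r_e(x)=e(a,x)-e(b,x).
$$

Then $e(a,x)$ and $e(b,x)$ are $\tfrac12(s_e(x)\pm r_e(x))$, and the triangle $abx$ is valid exactly when

$$
|r_e(x)|\le e(a,b)\le s_e(x). \tag{3}
$$

Write $s,r$ for the coordinates of $d_I$, and let $D=d_I(a,b)$. Define the clipped values

$$
s^*=\max(s,L),\qquad r^*=\max(-U,\min(r,U)),\qquad D^*=\max(L,\min(D,U)).
$$

For $T\subseteq Y$, let $d_T$ be obtained from $d_I$ by replacing $D$ with $D^*$, and $(s(x),r(x))$ with $(s^*(x),r^*(x))$ for each $x\in T$.

*Step 1: if only the triangles $abx$ with $x\in T$ are enforced in (1), the solution is $d_T$.* In the new coordinates,

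$$
J(e)=\frac12\sum_{x\in Y}\Big[(s_e(x)-s(x))^2+(r_e(x)-r(x))^2\Big]+\sum_{\{x,y\}\subseteq Y}\big(e(x,y)-d_I(x,y)\big)^2. \tag{4}
$$

By (3), a feasible table has $s_e\ge L$ and $|r_e|\le U$ on $T$. Under these bounds, each square in (4) has a unique minimizer, namely the value it takes in $d_T$. Moreover $d_T$ is feasible, because (3) for $d_I$ gives

$$
|r^*|=\min(|r|,U)\le\min(D,U)\le D^*\le\max(D,L)\le s^*,
$$

which shows both (3) and non-negativity. So $d_T$ is optimal, all optimal tables agree with it off $\{a,b\}$, and the tie rule selects $D^*$. In particular, $d'_F=d_S$.

*Step 2: $d_F=d_Y$.* By Step 1, it suffices to show that the remaining triangles are valid in $d_Y$. Those inside $Y$ are unchanged. For $x,y\in Y$, the triangles $axy$ and $bxy$ are both valid in $e$ exactly when

$$
\max_{c\in\{a,b\}}|e(c,x)-e(c,y)|\ \le\ e(x,y)\ \le\ \min_{c\in\{a,b\}}\big(e(c,x)+e(c,y)\big).
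$$

Since $\max_\pm|\alpha\pm\beta|=|\alpha|+|\beta|$ and $\min_\pm(\alpha\pm\beta)=\alpha-|\beta|$, this reads

$$
|s_e(x)-s_e(y)|+|r_e(x)-r_e(y)|\ \le\ 2e(x,y)\ \le\ s_e(x)+s_e(y)-|r_e(x)+r_e(y)|. \tag{5}
$$

It holds for $d_I$, and passing to $d_Y$ leaves the middle term alone. Clipping two numbers to an interval never moves them apart, so the left side does not increase. Applying the same fact to $r(x)$, $-r(y)$ and the symmetric interval $[-U,U]$ gives $|r^*(x)+r^*(y)|\le|r(x)+r(y)|$. As $s^*\ge s$, the right side does not decrease. Hence (5) holds for $d_Y$.

*Step 3: comparison.* The tables $d'_F=d_S$ and $d_F=d_Y$ can differ only on pairs $\{a,x\}$ and $\{b,x\}$ with $x\in Y\setminus S$. On these pairs $d'_F=d_I>t_h$, and

$$
\min_{c\in\{a,b\}}d_F(c,x)=\frac{s^*(x)-|r^*(x)|}{2}\ \ge\ \frac{s(x)-|r(x)|}{2}=\min_{c\in\{a,b\}}d_I(c,x)>t_h .
$$

So on every pair, either $d'_F=d_F$, or all of $d_I$, $d_F$ and $d'_F$ are large. This gives I–IV. ∎

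Step 3 applies unchanged if $S$ is replaced by a larger set. With zero slack, the theorem therefore also holds for an $n$-nearest neighbor graph, provided that the graph contains every initially small pair involving $a$ or $b$.

We now turn to the hypothesis on the slack. For $x\in Y$, put $g(x)=(|r(x)|-U)_+$ for a must-link and $g(x)=(L-s(x))_+$ for a can't-link, where $z_+=\max(z,0)$. This is the amount by which $x$ is clipped.

**Proposition 2.** *In the setting of Sections 3.1 and 3.2, with $\xi$ optimized and $\lambda>0$, the following are equivalent:*

(a) *conclusions I–IV hold for every pair;*

(b) *the optimal slack in (2) is zero;*

(c) $\lambda\ge\sum_{x\in S}g(x)$.

Theorem 1 does not depend on this proposition, which is proved in the supplementary material after the references.

## 4 An Example

Place five points on a line at $a=0$, $b=6$, $x=1$, $y=-3$ and $z=11$. Impose a must-link with $U=2$ and take $t_h=4$, so that $S=\{x,y\}$. Both programs set the distance between $a$ and $b$ to $2$ when the slack is zero. Table 1 lists the other entries that change.

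| Pair | $d_I$ | $d_F$ | $d'_F$ | Case |
|---|---|---|---|---|
| $a,x$ | 1 | 2 | 2 | IV |
| $b,x$ | 5 | 4 | 4 | II |
| $a,y$ | 3 | 5 | 5 | III |
| $b,y$ | 9 | 7 | 7 | I |
| $a,z$ | 11 | 9 | 11 | I |
| $b,z$ | 5 | 7 | 5 | I |

Table 1: The two solutions with zero slack. All four cases of Theorem 1 occur.

### 4.1 Discussion of the Example

The last two rows show that case I cannot be strengthened to an equality. The table $d'_F$ need not even obey the triangle inequality, since $d'_F(b,y)+d'_F(b,z)=12$ while $d'_F(y,z)=14$.

Here $g(x)+g(y)=2+4$, so the slack vanishes exactly when $\lambda\ge6$. For $\lambda=2$ the optimal slack is $2$. Then $d'_F(a,x)=1$ while $d_F(a,x)=2$, and IV fails.

## 5 Conclusion

When one hard constraint is added to distances that obey the triangle inequality, both programs of Biswas and Jacobs are solved by clipping a sum and a difference. The brute-force QP clips at every point, and the graph based QP clips only near the constrained pair. Clipping never reduces a point's distance to the nearer member of that pair, so the points that are skipped contribute only large distances. The proof makes no claim about several constraints, or about initial distances that violate the triangle inequality.

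## Supplementary Material

**Proof of Proposition 2.** Let $G=\sum_{x\in S}g(x)$. For fixed $\xi\ge0$, Step 1 applies to (2) with $T=S$ and bounds $(L-\xi)_+$ and $U+\xi$. It clips each $x\in S$ by $(g(x)-\xi)_+$, which raises the smaller of $d_I(a,x)$ and $d_I(b,x)$ by half that amount. By (4), the least cost for this $\xi$ and its derivative are

$$
\varphi(\xi)=\frac12\sum_{x\in S}(g(x)-\xi)_+^2+\lambda\xi,
\qquad
\varphi'(\xi)=\lambda-\sum_{x\in S}(g(x)-\xi)_+ .
$$

The function $\varphi$ is continuous and tends to infinity, so it has a minimizer.

Suppose $\lambda\ge G$. For $\xi>0$, the sum in $\varphi'(\xi)$ is either zero or less than $G$, so $\varphi'(\xi)>0$. The optimal slack is therefore zero, and Theorem 1 gives I–IV.

Suppose $\lambda<G$. Then $\varphi'(0)<0$, so every optimal slack $\xi$ is positive. Since $G>0$, some $x\in S$ has $g(x)>0$. The smaller of $d_I(a,x)$ and $d_I(b,x)$ is at most $t_h$. By Step 2, which does not involve the slack, this distance rises by $g(x)/2$ in $d_F$. In $d'_F$ it rises by $(g(x)-\xi)_+/2$, which is strictly less. So III or IV fails on this pair. ∎
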